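# The Minimum-Risk Class Without the Posterior: Tight Bounds on Weak-Learner Calls for Cost-Sensitive Boosting with Many Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many calls to a binary weak learner are needed to come within $\varepsilon$ of the minimum risk in a $K$-class problem, with arbitrary label noise and an arbitrary cost matrix bounded by 1. The weak learner is assumed to attain a fraction $\gamma$ of the best possible edge on each weighted binary problem it receives, and expectations are exact. For $\varepsilon\le1/16$ and $K$ large relative to $1/\gamma$ and $1/\varepsilon$, the worst-case answer is $\Theta(\log^2K/(\gamma^2\varepsilon^2))$. Estimating the posterior in $\ell_1$ takes $\Omega(K/\gamma^2)$ calls in the same model. Without any weak learning condition, we also give a random output code of $O(\log K\log(K/\varepsilon)/\varepsilon^2)$ weighted binary problems, drawn without seeing the costs. For each cost matrix, it converts binary regret $\rho$ into expected excess risk $\varepsilon+O(\sqrt{\rho\log(K/\varepsilon)})$. Both constructions use binary classifiers to draw samples from a posterior that they never estimate.

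## 1 Introduction

The training effort of a boosted classifier is largely set by the number of weak learners that must be fit. With thousands of classes, even one learner per class is a heavy price. When labels are noise-free and splits of the classes are weakly learnable, output codes bring the number down to a logarithm [2, 3].

Costs matter most when labels are noisy, and there the situation is less clear. The best prediction may depend on small probabilities spread over all the classes. It may even be a class of probability zero, whose only merit is that it is never a very expensive mistake.

Appel, Burgos-Artizzu and Perona [1] built their REBEL algorithm on the thesis that the minimum-risk class can be found without approximating the posterior, by a short chain of binary weak learners shared among classes. They supported this with experiments and a bound on the training loss. Their analysis leaves open whether, under noise, the minimum-risk class really needs fewer weak learners than the posterior.

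We prove that it does, for every bounded cost matrix, under the population form of their weak learning condition. The gap is between $\log^2K$ and $K$. Knowledge of the costs is not the source of the saving: our booster consults them only in a short final stage.

Our contributions are:

1. a booster that, under this condition and for large $K$, reaches expected excess risk $\varepsilon$ in $O(\log^2K/(\gamma^2\varepsilon^2))$ calls (see Sec. 3)
2. a non-adaptive random code of polylogarithmic length, with a regret bound for any binary learner and each cost matrix (see Sec. 4)
3. a lower bound for adaptive, cost-aware boosters that matches both for large $K$, and a linear lower bound for posterior estimation (see Sec. 5)

## 2 Related Work

Earlier reductions to binary problems fall into two groups.

The first allows arbitrary noise and costs, but trains at least linearly many predictors. It includes sensitive error-correcting output codes [4] and conditional probability trees [5]. The filter tree [6] trains $K-1$ classifiers and turns binary regret $\rho$ into cost-sensitive regret at most $K\rho/2$. It is exactly consistent and allows example-dependent costs, whereas we allow a slack $\varepsilon$ and fix a cost matrix. Exactly consistent convex surrogates can likewise require $K-1$ dimensions [7]. Omniprediction asks for one predictor that serves a family of losses simultaneously [8]. Our guarantees hold for each cost matrix separately.

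The second group uses logarithmically many predictors, but restricts the problem. Output-code boosting [3] and factorized AdaBoost.MH [9] bound the training error. Compressed sensing of labels [10] relies on a nearly sparse posterior, and random hyperplane codes [11] on a Gaussian model. The general theories of multi-class [12] and cost-sensitive [13] boosting characterize which weak guarantees can be boosted, which is a different question from ours.

To our knowledge, no published bound is sublinear in $K$ for arbitrary posteriors and costs. We borrow the following ideas:

- Sampling a coordinate from linear measurements comes from streaming algorithms [14, 15]. Exponential scaling, and duplicating coordinates so that failure is independent of the sample, are used by Jayaram and Woodruff [16]. Our Poisson construction is a limiting form of their duplication. Cauchy measurements go back to Indyk [17].
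- Our two subroutines are variants of gradient boosting [18] and AdaBoost.OC [3], joined by code concatenation.
- The randomly erring weak learner in our lower bounds follows Freund [19]. Tracking when the hidden answer first becomes conspicuous follows Raz [20].

## 3 Approach

| **Notation** | |
|---|---|
| posterior at $\mathbf x$, $k$-th unit vector | $\mathbf p(\mathbf x)$, $\mathbf e_k$ |
| cost of predicting $k$ when the class is $y$ | $c_{yk}\in[0,1]$ |
| risk of predicting $k$ | $\mathcal R_k(\mathbf x)=\sum_y p_y(\mathbf x)c_{yk}$ |
| excess risk of a classifier $h$ | $\mathcal E(h)=\mathbb E[\mathcal R_{h(\mathbf x)}(\mathbf x)-\min_k\mathcal R_k(\mathbf x)]$ |
| indicator, positive part, sign convention | $\mathbb 1(\cdot)$, $(\cdot)_+$, $\operatorname{sign}0=1$ |

### Weak Learning Condition

A weighted binary problem, or *query*, is a bounded function $\mathbf v:\mathcal X\to\mathbb R^K$. It gives the example $(\mathbf x,y)$ the label $\operatorname{sign}v_y(\mathbf x)$ and the weight $|v_y(\mathbf x)|$. Write $z=\langle\mathbf v,\mathbf p\rangle$. The *edge* of $f:\mathcal X\to\{\pm1\}$ is $\mathbb E[f(\mathbf x)v_y(\mathbf x)]=\mathbb E[fz]$, and the best possible edge is $\mathbb E|z|$.

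A *$\gamma$-weak learner* answers each query with some $f$, possibly chosen adversarially, such that
$$\mathbb E[fz]\ \ge\ \gamma\,\mathbb E|z|. \tag{1}$$
On a training set with distinct inputs, this is the condition of [1] applied to one output coordinate. Posing it on the distribution lets it describe label noise.

A *booster* makes $T$ queries, receives $f_1,\dots,f_T$, and outputs a classifier. Each query, and the output, may depend on $\mathbf x$ only through the weak learners received so far. The booster may use random coins and compute exact expectations of functions of $(f_1(\mathbf x),\dots,f_t(\mathbf x),y)$. A round of REBEL, once its output vector is fixed, is one such query.

The booster cannot simply request the minimum-risk class, since it can only ask about linear functions of $\mathbf p$.

### Boosting by Sampling

If we had $s=O(\log K/\varepsilon^2)$ independent labels drawn from $\mathbf p(\mathbf x)$, the class of least average cost on them would be nearly optimal. When $\gamma=1$, one such label can be found by binary search for a random quantile. That search is fragile, because its last comparisons may turn on a probability of order $1/K$. For weak learners we proceed as follows:

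1. Rescale the classes by independent inverse exponential weights, in several replicas. The largest rescaled probability belongs to an exact sample from $\mathbf p(\mathbf x)$, and it usually dominates its own replica.
2. Find that replica by boosted regression.
3. Query only that replica. The problem is now almost noise-free, and output-code boosting reads off the dominant class.

**Theorem 1.** *Let $K\ge16$, $0<\gamma\le1$ and $0<\varepsilon\le1/16$. There is a booster that, for every distribution, cost matrix and $\gamma$-weak learner, outputs $h$ with $\mathbb E\,\mathcal E(h)\le\varepsilon$ after at most*
$$s\cdot\Big(O\big(\gamma^{-2}\log K\big)+(\gamma\varepsilon)^{-O(1)}(\log\log K)^2\Big)$$
*calls, where $s=O(\varepsilon^{-2}\log K)$. The output has the form $h(\mathbf x)=\arg\max_k\langle\mathbf e_k,\sum_t f_t(\mathbf x)\mathbf a_t\rangle$, with the sum running over the last $O(\gamma^{-2}\log(K/\varepsilon))$ weak learners. Only these last calls depend on the costs. For taxonomic (ultrametric) costs, $s=O(\varepsilon^{-2})$ suffices.*

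The expectation is over the booster's coins, and all implied constants are absolute. The proof is in S.1–S.4.

## 4 A Fixed Output Code

Condition (1) is strong, and the queries above depend on earlier answers. We now choose all binary problems in advance and assume nothing about how they are solved. Let
$$s=\lceil625\,\varepsilon^{-2}\ln2K\rceil,\qquad L=4sK/\varepsilon,\qquad m=\lceil32\ln2L\rceil .$$
The code has $s$ independent blocks of $m$ problems. Each block is built as follows.

1. For each class $y$, draw a unit-rate Poisson process $\Gamma_{y1}<\Gamma_{y2}<\cdots$. Give each point an independent uniform vector $\boldsymbol\sigma_{yi}\in\{\pm1\}^m$.
2. For $t\le m$, set $v_{t,y}=\sum_i\sigma_{yi,t}/\Gamma_{yi}$, which converges almost surely. Train a classifier $f_t$ on the query $\mathbf v_t$.
3. Given the outputs $\mathbf f=(f_1(\mathbf x),\dots,f_m(\mathbf x))$, class $y$ receives the vote $\psi_y(\mathbf f)=(\langle\boldsymbol\sigma_{y1},\mathbf f\rangle/m-3/4)_+$.

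The classifier $h$ predicts the $k$ that minimizes $\sum_{\text{blocks}}\sum_y\psi_yc_{yk}$. As in [6], the *normalized regret* of the $sm$ binary classifiers is their total excess weighted error divided by the total weight:
$$\frac{\sum_t\mathbb E\big[|z_t|\,\mathbb 1(f_t\ne\operatorname{sign}z_t)\big]}{\sum_t\mathbb E|v_{t,y}|},\qquad z_t=\langle\mathbf v_t,\mathbf p\rangle .$$

**Theorem 2.** *Let $K\ge2$ and $0<\varepsilon<1$, and fix any distribution and cost matrix. Suppose that for each draw of the code the normalized regret is at most $\rho$. Then, in expectation over the code,*
$$\mathbb E\,\mathcal E(h)\ \le\ \varepsilon+400\sqrt{\rho\,(3+\ln L)} .$$

The proof is in S.5.

## 5 Lower Bounds

The following bounds hold even if the booster is told the costs and the entire distribution.

**Theorem 3.** *There is an absolute constant $K_0$ such that the following holds for $K\ge K_0$, $K^{-1/100}\le\gamma\le1$ and $K^{-1/100}\le\varepsilon\le1/16$. There exist a metric cost matrix, a distribution and a $\gamma$-weak learner for which every booster making at most*
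$$10^{-6}\,\frac{\ln^2K}{\gamma^2\varepsilon^2}$$
*calls has $\mathbb E\,\mathcal E(h)>\varepsilon$.*

For fixed $\gamma$ and $\varepsilon\le1/16$ and all sufficiently large $K$, Theorems 1 and 3 show that the optimal worst-case number of calls is
$$\boxed{\ \Theta\!\left(\frac{\log^2K}{\gamma^2\varepsilon^2}\right)\ }$$
with absolute constants. Taking $\gamma=1$ shows that the code of Sec. 4 has optimal length, up to a constant, throughout the range of Theorem 3.

**Proposition 4.** *For every $K\ge2$ and $0<\gamma\le1$, each of the following holds for some distribution and $\gamma$-weak learner.*

*(a) A booster that outputs $\hat{\mathbf p}$ with $\mathbb E\|\hat{\mathbf p}-\mathbf p\|_1\le1/4$ makes at least $\lfloor K/2\rfloor/(8\gamma^2)$ calls.*

*(b) With uniform costs, expected excess risk at most $1/2$ requires at least $\ln(K/4)/(2\gamma^2)$ calls.*

The proofs are in S.6 and S.7.

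## 6 Discussion

Three questions arise. (1) Is the posterior unnecessary? (2) Does it help to know the costs during training? (3) What is paid for the small number of calls?

(1) In this model the posterior is unnecessary, as [1] proposed. At fixed accuracy and edge it takes $\Omega(K)$ calls, while the minimum-risk class takes $O(\log^2K)$. The guarantee is for each cost matrix in expectation. We do not claim that one draw of the coins serves all cost matrices.

(2) In the worst case and for large $K$, knowing the costs saves only a constant factor. Particular matrices can be much easier. At fixed $\varepsilon$ and for large $K$, the worst case over taxonomies is $\Theta(\gamma^{-2}\log K)$, by Theorem 1 and Proposition 4(b).

(3) Our weights are heavy-tailed, and our theorems count binary problems rather than training examples. Some such price is unavoidable: if weights are at most 1 and the learner may miss (1) by an additive $O(K^{-1/2})$, then no number of calls suffices in general (Claim 8). We have not optimized constants, and the lower-order term of Theorem 1 has a large exponent.

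## 7 Conclusions

Under condition (1) and for many classes, we found the number of weak-learner calls needed for cost-sensitive boosting with arbitrary noise, up to an absolute constant. It is the product of about $\log K/\varepsilon^2$ posterior samples, $\log K$ bits per sample, and $1/\gamma^2$ calls per bit. It remains open whether the same bound can be attained when $1/\gamma$ or $1/\varepsilon$ is large compared with $\log K$.

# Supplementary Materials

A function or set on $\mathcal X$ is *known* if the booster can evaluate it from the weak learners received so far. A function is *accessible* if it equals $\langle\mathbf v,\mathbf p\rangle$ for a known $\mathbf v$, so that it can be queried. Known functions are accessible because $\sum_yp_y=1$. So are linear combinations of accessible functions with known coefficients.

We twice use a standard consequence of Hoeffding's lemma. If each of $S_1,\dots,S_K$ is an average of $s$ independent variables in $[0,b]$, then
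$$\mathbb E\max_k|S_k-\mathbb ES_k|\le b\sqrt{\ln(2K)/(2s)}. \tag{2}$$

## S.1 Regression with Heavy Tails

**Claim (1)**: *Let $z$ be accessible, with a given bound $\mathbb E|z|\le\mu$. Let $J\ge1$ be an integer and $0<\delta<1$. In at most $68J^2/(\gamma^2\delta)$ calls, a booster finds a known set $A$ and a known $\hat z$ with*
$$\Pr(\mathbf x\notin A)\le\delta,\qquad \mathbb E[|z-\hat z|\mathbb 1_A]\le2^{-J}\mu .$$

**Proof**: Start with $A=\mathcal X$ and $\hat z=0$. We run $J$ phases, each of which halves $\mu$. At the start of a phase, $r=(z-\hat z)\mathbb 1_A$ satisfies $\mathbb E|r|\le\mu$. Put $\delta'=\delta/(4J)$, $\Lambda=\mu/\delta'$ and $\eta=\gamma\mu/2$.

Maintain a known function $g$, initially 0, and the set $A'=A\cap\{|g|<\Lambda\}$. Query $(r-g)\mathbb 1_{A'}$. If the answer $f$ has edge greater than $\eta$, add $\eta f\mathbb 1_{A'}$ to $g$ and repeat. Otherwise end the phase. In that case (1) gives $\mathbb E[|r-g|\mathbb 1_{A'}]\le\mu/2$.

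Each update lowers $\Phi=\mathbb E[g^2/2-rg]$ by at least $\eta^2/2$. Since $|g|\le\Lambda+\eta\le2\Lambda$, we always have
$$0\ \ge\ \Phi\ \ge\ \tfrac12\Lambda^2\Pr(A\setminus A')-2\Lambda\mu .$$
Hence there are at most $4\Lambda\mu/\eta^2=16/(\gamma^2\delta')$ updates, and $\Pr(A\setminus A')\le4\delta'$. Replace $(A,\hat z,\mu)$ by $(A',\hat z+g,\mu/2)$ and sum over the phases. ∎

## S.2 Reading One Symbol

**Claim (2)**: *Let $M\ge4$, let $G$ be a known set, and let $\mathbf u:\mathcal X\to\mathbb R^M$ have accessible coordinates. In $T_M=\lceil8\gamma^{-2}\ln M\rceil$ calls, a booster builds $\mathbf H=\sum_tf_t\mathbf a_t$ with the following property. For any function $a:\mathcal X\to[M]$ fixed beforehand, with $\zeta=\mathbb E[\mathbb 1_G\|\mathbf u-\mathbf e_a\|_1]$,*
$$\Pr\big(\mathbf x\in G,\ H_a\le\max_{k\ne a}H_k\big)\le\frac2M+\frac{15M^2\zeta}{\gamma}.$$
*The probability is over $\mathbf x$ and the booster's fresh coins.*

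**Proof**: Start with $\mathbf H=\mathbf 0$, and let $\Phi_j=\sum_{k\ne j}e^{H_k-H_j}$. Call symbol $j$ *alive* at $\mathbf x$ if $\Phi_j(\mathbf x)$ has never exceeded $M^2$. In each round, draw $\boldsymbol\sigma\in\{\pm1\}^M$ uniformly and set
$$w_j=\mathbb 1(\mathbf x\in G,\ j\text{ alive})\sum_{k:\sigma_k\ne\sigma_j}e^{H_k-H_j}\ \le M^2 .$$
Query $z=\sum_j\sigma_jw_ju_j$, and add $\frac\gamma2f\boldsymbol\sigma$ to $\mathbf H$.

Since $\mathbb E|z-\sigma_aw_a|\le M^2\zeta$, condition (1) gives $\mathbb E[f\sigma_aw_a]\ge\gamma\,\mathbb Ew_a-2M^2\zeta$. Where $\mathbf x\in G$ and $a$ is alive, $\Phi_a$ changes by $w_a(\cosh\gamma-1-f\sigma_a\sinh\gamma)$. We have $\cosh\gamma-\gamma\sinh\gamma\le1-\gamma^2/2$ and $2\sinh\gamma\le3\gamma$. The expected change is therefore at most
$$-\tfrac{\gamma^2}{2}\,\mathbb Ew_a+3\gamma M^2\zeta .$$
On the same set, the average of $w_a$ over $\boldsymbol\sigma$ is $\Phi_a/2$.

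Let $U_t=\mathbb E[\Phi_a\mathbb 1(\mathbf x\in G,\ a\text{ alive})]$ after round $t$. Let $d_t$ be the probability that $\mathbf x\in G$ and $a$ dies in round $t$. Then $U_0\le M$ and
$$U_{t+1}+M^2d_{t+1}\le(1-\gamma^2/4)\,U_t+3\gamma M^2\zeta .$$
Iterating gives $U_{T_M}\le1/M+12M^2\zeta/\gamma$. Summing gives $\sum_td_t\le1/M+3\gamma T_M\zeta$, and $\gamma T_M\le M^2/\gamma$. An error requires that $a$ has died or that $\Phi_a\ge1$. Its probability is thus at most $\sum_td_t+U_{T_M}$. ∎

## S.3 Drawing One Sample

**Claim (3)**: *Let $K,M\ge16$ be integers and $\delta=1/M$. There is a booster that makes*
$$O(\gamma^{-2}\log K)+(\gamma\delta)^{-O(1)}(\log\log K)^2$$
*calls and outputs $\hat y(\mathbf x)$ with $\Pr(\hat y\ne y^*)\le375\delta$. Here $y^*(\mathbf x)$ depends only on $\mathbf p(\mathbf x)$ and the coins, and has law $\mathbf p(\mathbf x)$ for every $\mathbf x$.*

**Proof**: Put $\alpha=\gamma\delta^4$, $B=\lceil27M^{3/2}\alpha^{-3}\rceil$ and $n=\lceil4\ln K/\ln M\rceil$.

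Fix codewords $\phi(y)\in[M]^n$ such that any two differ in more than $n/2$ places. They can be chosen greedily, since each one excludes at most a fraction $2^nM^{-n/2}\le M^{-n/4}\le1/K$ of all words.

For each replica $j\le B$ and class $y$, draw independently a standard exponential $\Gamma_{jy}$ and a uniform sign $\xi_{jy}$. Define
$$q_{jy}=\frac{p_y}{B\,\Gamma_{jy}},\qquad z_j=\sum_y\xi_{jy}q_{jy},\qquad y_j=\arg\max_yq_{jy},\qquad m_j=q_{jy_j}.$$
The $q_{jy}$ and $z_j$ are accessible. Let $j^*$ maximize $m_j$, and set $y^*=y_{j^*}$. The variables $\Gamma_{jy}/p_y$ are independent exponentials of rates $p_y$, so $y^*$ has law $\mathbf p$.

**(a) The best replica stands out.** The $1/m_j$ are independent exponentials of mean $B$. Let $\tau_1<\tau_2$ be the two smallest, so that $\mathbb E\tau_2=1+B/(B-1)\le3$. Given $\tau_2$, the density of $\tau_1$ decreases on $[0,\tau_2]$. Hence
$$\Pr\big(1/\tau_1-1/\tau_2\le\delta\big)=\Pr\Big(\tau_1\ge\frac{\tau_2}{1+\delta\tau_2}\Big)\le\delta\,\mathbb E\tau_2\le3\delta .$$

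**(b) The other classes contribute little.** The density of $q_{jy}$ at $t$ is at most $p_y/(Bt^2)$. Another class in the same replica exceeds $t$ with probability at most $\min(1,1/(Bt))$. Therefore
$$\mathbb E\sum_j\sum_{y\ne y_j}q_{jy}^{3/2}\le\int_0^\infty t^{-1/2}\min\Big(1,\frac1{Bt}\Big)dt=\frac4{\sqrt B}.$$
For each position $i\le n$, define
$$N_{ij}=\sum_{a=1}^M\Big|\sum_{y\ne y_j,\ \phi_i(y)=a}\xi_{jy}q_{jy}\Big|,\qquad N_i=\max_jN_{ij}.$$
By Cauchy–Schwarz, $\mathbb E_\xi N_{ij}^2\le M\sum_{y\ne y_j}q_{jy}^2$. Jensen's inequality and $\|\cdot\|_2\le\|\cdot\|_{3/2}$ then give $\mathbb EN_i^{3/2}\le4M^{3/4}/\sqrt B$. Thus $\mathbb EN_i\le3\sqrt M\,B^{-1/3}\le\alpha$. Also $|z_j-\xi_{jy_j}m_j|\le N_i$ for all $i$ and $j$.

**(c) Finding the best replica.** Put $\mu=(1+\ln(BK/\delta))/\delta$. The booster aborts, with an arbitrary output, if $\sum_{j,y}\mathbb E_{\mathbf x}q_{jy}>\mu$. With probability at least $1-\delta$, every $\Gamma_{jy}$ is at least $\delta/(BK)$. A standard exponential $\Gamma$ satisfies
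$$\mathbb E[\Gamma^{-1}\mathbb 1(\Gamma\ge1/\lambda)]\le1+\ln\lambda\qquad(\lambda\ge1). \tag{3}$$
By Markov's inequality, the booster therefore aborts with probability at most $2\delta$. The rest of the argument is restricted to runs that do not abort.

Apply Claim 1 to each $z_j$, with failure probability $\delta/B$ and $J=\lceil\log_2(\mu B/\alpha)\rceil$. Let $A$ be the intersection of the resulting sets, and let $\Delta=\mathbb 1_A\sum_j|z_j-\hat z_j|$. Then $\Pr(\mathbf x\notin A)\le\delta$ and $\mathbb E\Delta\le\alpha$.

Let $\hat\jmath(\mathbf x)$ maximize $|\hat z_j(\mathbf x)|$, and set $G=A\cap\{|\hat z_{\hat\jmath}|\ge\delta/2\}$. The event $\Delta+N_1>\delta/2$ has probability at most $4\alpha/\delta\le\delta$. On $A$ and outside this event, every $|\hat z_j|$ is within $\delta/2$ of $m_j$. Combining this with (a), we have $\mathbf x\in G$ and $\hat\jmath=j^*$ except with probability $7\delta$, aborted runs included.

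**(d) Reading the class.** For each position $i$, define the accessible functions
$$u_a=\frac{\mathbb 1_G}{\hat z_{\hat\jmath}}\sum_{y:\ \phi_i(y)=a}\xi_{\hat\jmath y}\,q_{\hat\jmath y},\qquad a\in[M].$$
On $G$ we have $\|\mathbf u-\mathbf e_{\phi_i(y_{\hat\jmath})}\|_1\le2(\Delta+2N_i)/\delta$. This holds however the weak learner has influenced $\hat\jmath$, because $N_i$ is a maximum over all replicas.

Claim 2 thus applies with $\mathbb E\zeta\le6\gamma\delta^3$. The probability that $\mathbf x\in G$ and symbol $i$ is misread is at most $92\delta$. Let $\hat y$ be the class whose codeword is nearest to the $n$ symbols read. It equals $y_{\hat\jmath}$ unless more than $n/4$ symbols are wrong. By Markov's inequality this adds at most $368\delta$, for a total of $375\delta$.

Step (c) makes at most $68B^2J^2/(\gamma^2\delta)$ calls, with $J=O(\log\log K+\log\frac1{\gamma\delta})$. Step (d) makes $nT_M=O(\gamma^{-2}\log(KM))$ calls. ∎

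## S.4 Proof of Theorem 1

Run Claim 3 with $M=\lceil2250/\varepsilon\rceil$ a total of $s=\lceil18\varepsilon^{-2}\ln2K\rceil$ times, using fresh coins each time. For every $\mathbf x$, the labels $y_1^*,\dots,y_s^*$ are independent with law $\mathbf p(\mathbf x)$. Let $h_0$ minimize $\sum_ic_{\hat y_ik}$ over $k$. By (2),
$$\mathbb E\,\mathcal E(h_0)\le2\,\mathbb E\max_k\Big|\frac1s\sum_ic_{\hat y_ik}-\mathcal R_k\Big|\le\frac{750}M+\sqrt{\frac{2\ln2K}s}\le\frac{2\varepsilon}3 .$$

The function $h_0$ is known. Apply Claim 2 once more, with alphabet size $\max(K,\lceil6/\varepsilon\rceil)$, $G=\mathcal X$ and $\mathbf u=\mathbf e_{h_0}$, so that $\zeta=0$. Keep the first $K$ coordinates of $\mathbf H$. The resulting chain has the stated form and length, and it disagrees with $h_0$ with probability at most $\varepsilon/3$.

For ultrametric costs, write $c_{yk}=\int_0^1\mathbb 1(c_{yk}>\tau)\,d\tau$. For each $\tau$, the relation $c_{yk}\le\tau$ partitions the classes. The empirical frequencies of its cells have total variance at most $1/s$, so their largest deviation has mean at most $s^{-1/2}$. After integrating over $\tau$, this replaces (2), and $s=\lceil36/\varepsilon^2\rceil$ suffices. ∎

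## S.5 Proof of Theorem 2

Fix $\mathbf x$ and one block. Let $\mathbf b=(\operatorname{sign}z_t)_{t\le m}$ be the optimal binary answers.

Sort the points $\Gamma_{yi}/p_y$, over all classes with $p_y>0$, as $\tau_1<\tau_2<\cdots$. By superposition they form a unit-rate Poisson process. Their classes are independent with law $\mathbf p$, and are independent of the positions and of the attached sign vectors $\boldsymbol\sigma^{(j)}$. Let $y^*$ be the class of $\tau_1$, so that $\boldsymbol\sigma_{y^*1}=\boldsymbol\sigma^{(1)}$. Given the positions, the series defining $z_t$ is an orthogonal series in $L^2$. It may therefore be rearranged as
$$z_t=\sum_j\sigma_t^{(j)}/\tau_j .$$

**Claim (4)**:

*(a) $\Pr(|z_t|\le\eta)\le\eta/2$ for all $\eta>0$.*

*(b) The vote $\psi^*=\psi_{y^*}(\mathbf b)$ is independent of $y^*$, and $\kappa=\mathbb E\psi^*\ge1/35$.*

*(c) Except with probability $Ke^{-m/32}$, $\psi_y(\mathbf b)=0$ for every $y\ne y^*$.*

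**Proof**: (a) The characteristic function of $z_t$ is $\exp\int_0^\infty(\cos(\theta/\tau)-1)\,d\tau=e^{-\pi|\theta|/2}$. So $z_t$ is Cauchy, with density at most $2/\pi^2$.

(b) The vote depends only on positions and signs, which gives independence. Given $\tau_1$, the sum over $j\ge2$ is symmetric with variance $\int_{\tau_1}^\infty\tau^{-2}d\tau=1/\tau_1$. By Chebyshev's inequality, $b_t\ne\sigma_t^{(1)}$ has conditional probability at most $\tau_1/2$. Jensen's inequality then gives
$$\kappa\ge\mathbb E(1/4-\tau_1)_+=e^{-1/4}-3/4>1/35 .$$

(c) Condition on the positions and classes, and let $\mu_j=\mathbb E[\sigma_t^{(j)}b_t]$. Fix $j\ge2$. Put $d=1/\tau_1-1/\tau_j>0$, and let $S$ be the sum of the terms of $z_t$ other than 1 and $j$. Then
$$\mu_1-\mu_j=\tfrac12\mathbb E[\operatorname{sign}(S+d)-\operatorname{sign}(S-d)]\ge0,\qquad \mu_1+\mu_j\le\mathbb E|\sigma_t^{(1)}+\sigma_t^{(j)}|=1 .$$
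Hence $\mu_j\le1/2$. A class with $p_y=0$ has mean correlation 0 with $\mathbf b$. The $m$ coordinates are conditionally independent, so Hoeffding's inequality and a union bound finish the proof. ∎

Call a block *bad* at $\mathbf x$ if the conclusion of (c) fails, or if $\langle\boldsymbol\sigma_{y1},\boldsymbol\sigma_{y'1}\rangle>m/2$ for some $y\ne y'$. Some block is bad with probability at most $s(Ke^{-m/32}+K^2e^{-m/8})\le\varepsilon/4$.

In a block that is not bad, any vector of answers gives a positive vote to at most one class. Flipping a fraction $\varphi$ of the answers therefore moves the votes by at most $4\varphi$ in $\ell_1$.

Let $\varphi(\mathbf x)$ be the fraction of all $sm$ classifiers with $f_t(\mathbf x)\ne\operatorname{sign}z_t(\mathbf x)$. Let $S_k=\frac1s\sum_{\text{blocks}}\psi^*c_{y^*k}$. By (b), this is an average of independent variables in $[0,1/4]$ with mean $\kappa\mathcal R_k$. If no block is bad, the excess risk at $\mathbf x$ is at most
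$$\frac2\kappa\Big(\max_k|S_k-\kappa\mathcal R_k|+4\varphi\Big)\le70\max_k|S_k-\kappa\mathcal R_k|+280\varphi .$$
By (2), the first term has mean at most $\varepsilon/2$.

Let $F$ be the event that $\Gamma_{y1}\ge1/L$ for all classes and blocks. It fails with probability at most $sK/L=\varepsilon/4$. We have $\mathbb E[\,|v_{t,y}|\mid\Gamma_{y1}]\le\Gamma_{y1}^{-1}+\Gamma_{y1}^{-1/2}$, so (3) gives $\mathbb E[|v_{t,y}|\mathbb 1_F]\le3+\ln L$. Split the wrong answers according to whether $|z_t|\le\eta$. By (a) and the regret assumption,
$$\mathbb E[\varphi\mathbb 1_F]\le\frac\eta2+\frac{\rho(3+\ln L)}\eta .$$
The infimum over $\eta$ is $\sqrt{2\rho(3+\ln L)}$. Adding the four contributions proves the theorem. ∎

## S.6 Proof of Theorem 3

Throughout, $K$ exceeds a large absolute constant. Set
$$\beta=16\varepsilon,\quad s=\lceil36\beta^{-2}\ln K\rceil,\quad n=\lceil K^{1/10}\rceil,\quad T=\Big\lfloor\frac{10^{-6}\ln^2K}{\gamma^2\varepsilon^2}\Big\rfloor,\quad\Lambda=20e^{\gamma^2T}.$$
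Then $s\le K^{0.02}\ln K$ and $T\le K^{0.04}\ln^2K$. By padding, we may assume that the booster makes exactly $T$ calls.

### S.6.1 The Instance

Take $2ns$ *outcome* classes $(i,j,b)\in[s]\times[n]\times\{\pm1\}$. The other classes, at least $K/2$ of them, are *decision* classes. For each decision class $a$, draw independent uniform signs $\chi_a(i,j)$, and put $\chi_a(i,j,b)=b\,\chi_a(i,j)$.

For an outcome $y$ and a decision $a$, set $c_{ya}=c_{ay}=(3-\chi_a(y))/4$. All other off-diagonal costs are 1, and the diagonal is 0. The nonzero costs lie in $\{1/2,1\}$, so this is a metric.

Let $P_0$ be the uniform law on tuples $Y=(Y_1,\dots,Y_s)$, where $Y_i$ is an outcome with first coordinate $i$. Let $P_a$ have density $\prod_i(1+\beta\chi_a(Y_i))$ with respect to $P_0$.

The input is $\mathbf x=(a,Y,\omega_1,\dots,\omega_T)$. Here $a$ is a uniform decision class, $Y\sim P_a$, and the $\omega_t$ are independent signs of mean $\gamma$. The posterior $\mathbf p_Y$ is uniform on $Y_1,\dots,Y_s$. The weak learner answers the $t$-th query with
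$$f_t=\omega_t\operatorname{sign}z_t. \tag{4}$$
Since $z_t$ is independent of $\omega_t$, this satisfies (1).

**Claim (5)**: *With probability at least $1-10/K$ over $\chi$, the following holds for a set of inputs of probability at least $0.9$: every class $k\ne a$ has $\mathcal R_k\ge\mathcal R_a+\beta/12$.*

**Proof**: Let $\bar\chi_k=\frac1s\sum_i\chi_k(Y_i)$. Jointly over $\chi$ and $Y$, this is an average of independent signs. Their mean is $\beta$ for $k=a$ and 0 for other decisions $k$. By Hoeffding's inequality, $\bar\chi_a\ge2\beta/3$ and all other $\bar\chi_k\le\beta/3$, except with probability $Ke^{-s\beta^2/18}\le1/K$. A decision $k$ has risk $(3-\bar\chi_k)/4$, and an outcome class has risk at least $1-1/s\ge3/4$. Markov's inequality finishes the proof. ∎

### S.6.2 Transcripts

Fix the booster's coins. It becomes a binary tree of depth $T$, with a vector $\mathbf v_u$ at each internal node $u\in\{\pm1\}^t$ and a class at each leaf. Given $(a,Y)$, node $u$ is reached with probability $2^{-t}\ell_u(Y)$, where
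$$\ell_u(Y)=\prod_{i\le t}\big(1+\gamma u_i\operatorname{sign}\langle\mathbf v_{u_1\dots u_{i-1}},\mathbf p_Y\rangle\big).$$

Along the path actually taken, $\ell_u=\prod_{i\le t}(1+\gamma\omega_i)$. This is a nonnegative submartingale with final mean $(1+\gamma^2)^T$. Call the path *safe* if it never exceeds $\Lambda$. By Doob's inequality, the path is unsafe with probability at most $1/20$. Define
$$w_u=\ell_u\cdot\mathbb 1(\ell_{u'}\le\Lambda\text{ for every prefix }u'\text{ of }u,\text{ including }u).$$

Let $\mathcal W$ be the set of all functions $w_u$ arising from all trees of depth $T$. This set does not depend on $\chi$. By Sauer's lemma, halfspaces through the origin of $\mathbb R^{2ns}$ induce at most $((2n)^s+1)^{2ns}$ sign patterns on the points $\mathbf p_Y$. Hence
$$\ln|\mathcal W|=O(Tns^2\ln n)\le K^{1/5}.$$

Write $\mathbb E_a$ and $\mathbb E_0$ for expectations under $P_a$ and $P_0$. Call a decision $a$ *conspicuous* for $w$ if $\mathbb E_aw>\sqrt K\,(1+\mathbb E_0w)$.

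**Claim (6)**: *With probability $1-o(1)$ over $\chi$, every $w\in\mathcal W$ has at most $K^{1/4}$ conspicuous decisions.*

**Proof**: Fix $w$. Draw $Y,Y'$ independently from $P_0$, and let $Z$ count the $i$ for which $Y_i$ and $Y_i'$ share their second coordinate. The mean over $\chi$ of $(1+\beta\chi_a(Y_i))(1+\beta\chi_a(Y_i'))$ is $1\pm\beta^2$ for those $i$, and 1 for the others. Therefore
$$\mathbb E_\chi(\mathbb E_aw)^2\le\mathbb E\big[w(Y)w(Y')(1+\beta^2)^Z\big].$$

Put $z_0=40\ln\Lambda/\ln K$. By the choice of $T$, we have $e^{\beta^2z_0}\le K^{1/10}$. So the terms with $Z\le z_0$ contribute at most $K^{1/10}(\mathbb E_0w)^2$.

For the remaining terms, use $w\le\Lambda$, $\Pr(Z=j)\le(s/n)^j$ and $2s/n\le K^{-1/20}\le1/2$. They contribute at most
$$\Lambda^2\sum_{j>z_0}(2s/n)^j\le2\Lambda^2K^{-z_0/20}=2 .$$

The second moment is thus at most $K^{1/10}(1+\mathbb E_0w)^2$. Each $a$ is conspicuous with probability at most $K^{-9/10}$, independently of the others. With $k=\lceil K^{1/4}\rceil$, the probability of at least $k$ conspicuous decisions is at most $(eK^{1/10}/k)^k\le e^{-k}$. A union bound over $\mathcal W$ finishes the proof. ∎

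### S.6.3 The Booster Misses the Hidden Class

Fix $\chi$ satisfying Claims 5 and 6, and consider any tree. For a decision $k$ and a node $u$, consider the event that $a=k$ and the path reaches $u$ safely. Its probability is at most $(2/K)\,2^{-|u|}\,\mathbb E_kw_u$. If $k$ is not conspicuous for $w_u$, this is at most
$$\pi_u=2K^{-1/2}\,2^{-|u|}(1+\mathbb E_0w_u).$$
On each level of the tree, $\sum_u2^{-|u|}\ell_u=1$, so $\sum_u\pi_u\le4K^{-1/2}$.

No decision is conspicuous at the root. So if a safe path ends with output $a$, one of two cases occurs.

**Case (a)**: $a$ is not conspicuous at the leaf. Each leaf has a single output, so this has probability at most $4K^{-1/2}$.

**Case (b)**: for some $u$ on the path, $a$ is conspicuous at a child of $u$ but not at $u$. Each $u$ has at most $2K^{1/4}$ such decisions. So this has probability at most $T\cdot2K^{1/4}\cdot4K^{-1/2}$.

Altogether,
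$$\Pr(h(\mathbf x)=a)\le\tfrac1{20}+4K^{-1/2}+8TK^{-1/4}\le0.1 .$$
By Claim 5, $\mathcal E(h)\ge0.8\,\beta/12>\varepsilon$. This holds for every value of the coins. ∎

## S.7 The Posterior, and the Size of the Weights

**Claim (7)**: *Proposition 4 holds.*

**Proof**: Include independent signs $\omega_t$ of mean $\gamma$ in the input, and use the weak learner (4). Fix the coins. Given $\mathbf p$, the transcript $u$ is in bijection with $\omega$. Writing $\mathrm h$ for binary entropy in nats,
$$I(\mathbf p;u)\le T\big(\ln2-\mathrm h(\tfrac{1-\gamma}2)\big)\le\gamma^2T .$$

(a) Form $k=\lfloor K/2\rfloor$ disjoint pairs of classes. Choose one member of each pair uniformly and independently, and let $\mathbf p$ be uniform on the chosen classes. In each pair, guess the member with the larger $\hat p$. Each wrong guess adds at least $1/k$ to $\|\hat{\mathbf p}-\mathbf p\|_1$, so on average at most a quarter of the guesses are wrong. Fano's inequality and concavity give $\gamma^2T\ge k(\ln2-\mathrm h(1/4))\ge k/8$.

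(b) Let $\mathbf p=\mathbf e_y$ for a uniform class $y$. Fano's inequality gives $\gamma^2T\ge\frac12\ln K-\ln2$. ∎

**Claim (8)**: *Let $K=3n$, where $n\ge4$ is a power of two. Suppose that queries must satisfy $|v_y|\le1$, and that the learner guarantees only $\mathbb E[fz]\ge\mathbb E|z|-2/\sqrt n$. Then for some costs, distribution and such learner, every booster has excess risk at least $3/16$.*

**Proof**: Use $2n$ outcomes $(j,b)$ and $n$ decisions, with the costs of S.6.1. Take the $\chi_a$ to be the rows of a Hadamard matrix. Let the input be a uniform decision $a$, with posterior $p_a(j,b)=(1+b\chi_a(j))/(2n)$. Then $a$ has risk $1/2$, and every other class has risk at least $3/4$.

Let $\mathbf p_0$ be uniform on the outcomes. For a constant query $\mathbf v$, Parseval's identity gives $\mathbb E\langle\mathbf v,\mathbf p_a-\mathbf p_0\rangle^2\le1/n$. The constant $f=\operatorname{sign}\langle\mathbf v,\mathbf p_0\rangle$ is therefore a valid answer. By induction, all queries, all answers and the output are constant. The excess risk is then at least $(1-1/n)/4\ge3/16$. ∎
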